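# Efficiency of Adaptive Riesz-DML via a Single Perturbation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Çetin (2026) shows that a debiased machine-learning (DML) estimator with cross-validated nuisances is asymptotically linear, normal, and semiparametrically efficient. We give a short proof of this theorem under weaker assumptions. The usual route expands the estimator and then, in a separate calculation, differentiates the parameter. We obtain both expansions from one elementary bound on the mean of the orthogonal score under a perturbation of the true law. Taking the perturbation to be a held-out empirical measure gives asymptotic linearity. Taking it to be a tilted law gives the efficient influence function. For completeness, we also prove the accompanying selection guarantees and correct the statement of the Riesz-risk oracle inequality.

**Keywords:** Debiased Machine Learning; Riesz Representers; Cross-Fitting; Efficient Influence Function. **JEL Classification:** C14, C21, C52.

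## 1 Introduction

Many causal parameters take the form $\theta_0=\mathbb E[m(W,g_0)]$, where $g_0(V)=\mathbb E[U\mid V]$ and $m$ is linear in its second argument. DML estimates such a parameter by averaging $m(W,\hat g)+\hat\alpha^\top(U-\hat g)$ over held-out data, where $\hat\alpha$ estimates the Riesz representer $\alpha_0$ of the functional. Çetin (2026) selects $\hat g$ and $\hat\alpha$ from separate libraries by nested cross-validation. The main result of that paper, its Theorem 3, says that the estimator is asymptotically linear and efficient when the selected nuisances are consistent and the product of their errors is $o_p(n^{-1/2})$.

The theorem makes one claim about the estimator and another about the parameter, and they are proved there by unrelated arguments. The first is an analysis of the cross-fitting remainder. The second differentiates the conditional mean along a submodel and exchanges derivatives with expectations.

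Shorter arguments are known for each claim. Asymptotic linearity follows from the mixed-bias identity (Rotnitzky et al., 2021; Chernozhukov et al., 2022) and a variance bound conditional on the training sample (Schick, 1986; Chernozhukov et al., 2018). Compact versions appear in Kennedy (2022), Chernozhukov et al. (2023), and Chernozhukov and Shi (2026). The influence function is due to Newey (1994).

The closest work, and the simplest complete efficiency proof we know, is Chernozhukov et al. (2022). They tilt the law by a bounded score, show that the regression is mean-square continuous along the tilt, and then expand two components of the change in the parameter. We take from them the use of bounded tilts and the idea of not differentiating the regression. The general link between orthogonality and pathwise differentiability is also known (Kennedy, 2022; Chen et al., 2026). Using it requires checking further regularity conditions, such as control of the representer along the path.

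Our proof rests on the fact that *the parameter at a nearby law is itself an average of the DML score*. The estimator and the parameter are then two cases of one inequality, Theorem 2:

| Measure used to average the score | Nuisances | Conclusion |
|---|---|---|
| Empirical law of a held-out fold | $(\hat g,\hat\alpha)$ | Asymptotic linearity |
| Tilted law $dP_t=(1+ts)\,dP$ | $(g_{P_t},\alpha_0)$ | Efficient influence function |

This gives three simplifications. (i) Efficiency needs no expansion of its own. Its only additional estimate is a one-line bound on $g_{P_t}-g_0$, and the remainder is an explicit $O(t^2)$. (ii) No nuisance is differentiated, no derivative is exchanged with an integral, and the representer under $P_t$ never appears. (iii) The library and Bernstein assumptions of the original statement are not used. The ingredients of the linearity half are the standard ones. The saving over the shortest earlier proofs is that they now deliver the efficiency half too.

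Section 2 fixes notation and Section 3 describes the estimator. Section 4 states the results, with theorems numbered as in Çetin (2026), and Section 5 concludes. **The whole proof of the main theorem is in Appendices A.3 and A.4.** It does not use the selection results of Section 4.2.

## 2 General Framework

### 2.1 Setup and notation

Let $W_1,\dots,W_n$ be i.i.d. copies of $W\sim P$, and let $U\in\mathbb R^J$ and $V$ be known functions of $W$. Write $Qf=\int f\,dQ$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(P)$. Let $\mathcal H$ be the space of square-integrable $\mathbb R^J$-valued functions of $V$.

For a law $Q$ with $Q|U|^2<\infty$, put $g_Q=\mathbb E_Q[U\mid V]$ and $\theta(Q)=Q\,m(\cdot,g_Q)$. Abbreviate $g_0=g_P$, $\theta_0=\theta(P)$, and $\varepsilon=U-g_0$. By the definition of conditional expectation,

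$$Q[h^\top(U-g_Q)]=0\quad\text{for every function $h$ of $V$ with } Q|h|^2<\infty. \tag{1}$$

### 2.2 The Riesz representer and the score

Throughout, $h\mapsto m(\cdot,h)$ is linear and

$$\|m(\cdot,h)\|\le C_m\|h\|,\qquad h\in\mathcal H. \tag{2}$$

The Riesz representer is the unique $\alpha_0\in\mathcal H$ with

$$P\,m(\cdot,h)=\langle\alpha_0,h\rangle,\qquad h\in\mathcal H. \tag{3}$$

The score at $\theta_0$ is

$$\psi_{g,\alpha}=m(\cdot,g)-\theta_0+\alpha^\top(U-g),\qquad \psi_0=\psi_{g_0,\alpha_0}.$$

By (1), $P\psi_0=0$.

### 2.3 The efficiency bound

We use the standard submodels of the nonparametric model (van der Vaart, 1998, Section 25.3): $dP_t=(1+ts)\,dP$, with $s$ bounded and $Ps=0$. An *efficient influence function* is a mean-zero $\psi\in L^2(P)$ such that

$$\dot\theta_s:=\frac{d}{dt}\theta(P_t)\Big|_{t=0}=P[s\psi]\quad\text{for all such } s.$$

The *efficiency bound* is the supremum of the Cramér–Rao bounds $\dot\theta_s^{\,2}/\|s\|^2$. Appendix B shows that admitting general regular submodels changes neither object.

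## 3 The adaptive Riesz-DML estimator

Partition the sample, independently of the data, into a fixed number $L$ of outer folds $I_\ell$ of sizes $n_\ell\ge1$. On the complement of $I_\ell$, run $K$-fold cross-validation over two finite libraries. Choose a regression learner from $\Phi_n^g$ by squared loss, and a representer learner from $\Phi_n^\alpha$ by the Riesz loss

$$\mathcal L(W,\alpha)=|\alpha(V)|^2-2m(W,\alpha).$$

Break ties by a fixed rule. Refit both winners on the complement of $I_\ell$ to obtain $(\hat g_\ell,\hat\alpha_\ell)$. The estimator is

$$\hat\theta=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\Big[m(W_i,\hat g_\ell)+\hat\alpha_\ell(V_i)^\top\{U_i-\hat g_\ell(V_i)\}\Big].$$

All fitted functions belong to $\mathcal H$. As usual, they and their images under $m$ are jointly measurable in the training data and the evaluation point.

## 4 Asymptotic theory

### 4.1 Assumptions

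**Assumption 1 (Moments and bounded representers).** $P|U|^4<\infty$. There is a constant $B$ such that, almost surely, $|\alpha_0|\le B$ and $|\hat\alpha|\le B$ for every fitted representer $\hat\alpha$.

**Assumption 2 (Used only in Section 4.2).** $\|m(\cdot,h)\|_\infty\le C_\infty\|h\|_\infty$ for all $h\in\mathcal H$.

Both assumptions, and (2), are contained in Assumption 1 of Çetin (2026). If the bounds there are read componentwise, multiply $B$ by $\sqrt J$.

### 4.2 Oracle inequality for the Riesz risk

This subsection shows when cross-validation supplies the rates that the main theorem takes as hypotheses. Fix an outer training sample, and let $\underline n$ be the size of its smallest inner fold. Let $\hat\alpha_\kappa^{(-k)}$ be candidate $\kappa$ trained without inner fold $k$, let $\hat\alpha_\kappa$ be its refit, and let $\hat\kappa$ be the selected index. Put

$$e(\kappa)=\frac1K\sum_{k=1}^K\|\hat\alpha_\kappa^{(-k)}-\alpha_0\|^2,\qquad c=\max\{4(B+C_m)^2,\ B^2+4BC_\infty\}.$$

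By (3), $e(\kappa)$ is the fold-averaged excess Riesz risk. The *refit error* of the library is $\delta_n=\max_\kappa\big|\|\hat\alpha_\kappa-\alpha_0\|^2-e(\kappa)\big|$. Define the refit error of the regression library in the same way.

**Theorem 1 (Oracle inequality).** *Under Assumptions 1 and 2, for any $\eta,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$(1-\eta)\,e(\hat\kappa)\le(1+\eta)\min_\kappa e(\kappa)+\frac{2c\log(2K|\Phi_n^\alpha|/\delta)}{\eta\,\underline n}.$$

*On the same event, the inequality holds with $\|\hat\alpha_\kappa-\alpha_0\|^2$ in place of $e(\kappa)$ and $2\delta_n$ added on the right.*

*Proof.* See Appendix A.1. □

**Remark 1 (A correction).** Theorem 1 of Çetin (2026) asserts, with probability tending to one, a leading factor $1+\eta_n$ together with a remainder $C\log|\Phi_n^\alpha|/n$. Here $\eta_n\to0$ depends only on $n$ and the library size. The proof given there yields a bound of the form above, and the stronger assertion is false.

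To see this, let $V$ and $U$ be constant, let $W$ be a uniform random sign, and let $m(W,h)=Wh$, so that $\alpha_0=0$. Cross-validate on $n$ observations, with equal folds, between the constants $u_n/\sqrt n$ and $-(u_n+1)/\sqrt n$. The worse candidate wins whenever $\sqrt n\,\overline W<-1/2$, an event with positive limiting probability. Choose $u_n\to\infty$ with $\eta_nu_n\to0$ and $u_n=o(\sqrt n)$. Then, for every $C$, eventually $(u_n+1)^2>(1+\eta_n)u_n^2+C\log2$.

This is an instance of the known suboptimality of selectors (Rigollet and Tsybakov, 2012). Aggregation avoids it; see Aradillas Fernández et al. (2026) for the Riesz loss. The correction affects neither the next corollary nor the main theorem.

**Corollary 1 (Rates after selection).** *Let Assumptions 1 and 2 hold, with $P|U|^q<\infty$ for some $q>4$. Suppose that:*

- *$K$ is fixed, $n/\underline n=O(1)$, and $\log|\Phi_n^g|+\log|\Phi_n^\alpha|=O(\log n)$;*
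- *the largest sup norm of a fitted regression candidate is $O_p(1)$;*
- *each library has refit error $o_p(n^{-1/2})$ and contains a refitted candidate with $L^2(P)$ error $o_p(n^{-1/4})$.*

*Then both selected nuisances have $L^2(P)$ error $o_p(n^{-1/4})$.*

*Proof.* See Appendix A.2. □

### 4.3 Orthogonality under a perturbed law

**Theorem 2 (Perturbation bound).** *Let Assumption 1 hold. Let $Q$ be a probability measure, possibly random, and let $\tau$ be a constant such that*

$$\mathbb E|Qf-Pf|\le\tau\|f\|\quad\text{for each fixed } f\in L^2(P). \tag{4}$$

*Let $g=g_0+h$ and $\alpha=\alpha_0+a$ be fixed elements of $\mathcal H$ with $|\alpha|\le B$. Then $P\psi_{g,\alpha}=-\langle a,h\rangle$, and*

$$\mathbb E\,\big|Q\psi_{g,\alpha}-Q\psi_0\big|\le\|a\|\,\|h\|+C\tau\big(\|h\|+\|a\|^{1/2}\big), \tag{5}$$

*where $C=\max\{C_m+B,\ (2B)^{1/2}(P|\varepsilon|^4)^{1/4}\}<\infty$.*

*Proof.* See Appendix A.3. □

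Applied conditionally on a training sample, the identity $P\psi_{g,\alpha}=-\langle a,h\rangle$ is the adaptive orthogonality theorem of Çetin (2026).

### 4.4 Asymptotic normality and efficiency

**Theorem 3 (Main theorem).** *Let Assumption 1 hold. Suppose that, for each $\ell\le L$,*

$$\|\hat g_\ell-g_0\|+\|\hat\alpha_\ell-\alpha_0\|=o_p(1),\qquad\|\hat g_\ell-g_0\|\,\|\hat\alpha_\ell-\alpha_0\|=o_p(n^{-1/2}). \tag{6}$$

*Then, with $\sigma_{\rm eff}^2=P\psi_0^2$,*

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma_{\rm eff}^2). \tag{7}$$

*Moreover, $\psi_0$ is the unique efficient influence function, and $\sigma_{\rm eff}^2$ is the semiparametric efficiency bound.*

*Proof.* See Appendix A.4. □

Condition (6) consists of hypotheses (14) and (15) of the original theorem. No further property of the learners or of the selection rule is needed, and the outer folds may have any sizes.

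## 5 Conclusion

A held-out empirical measure and a tilted law are both small perturbations of $P$ in the sense of (4). Averaging the orthogonal score under the first gives the estimator, and averaging it under the second gives the parameter. One bound shows that both have the linear term $\psi_0$, and this agreement is what efficiency requires.

## A Proofs

### A.1 Proof of Theorem 1

Inequalities of this type are classical (van der Vaart et al., 2006). We use the exponential-moment device familiar from Zhang (2006) and Audibert (2009).

Fix $(\kappa,k)$ and condition on the data that train $\alpha=\hat\alpha_\kappa^{(-k)}=\alpha_0+a$. The excess loss is

$$f=\mathcal L(\cdot,\alpha)-\mathcal L(\cdot,\alpha_0)=(\alpha+\alpha_0)^\top a-2m(\cdot,a).$$

We have $Pf=\|a\|^2$ by (3), $Pf^2\le c\,Pf$ by (2), and $|f|\le c$ by Assumption 2. Put $\lambda=\eta/c$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

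$$P\exp(\pm\lambda f)\le1+\lambda(\eta\pm1)Pf\le\exp\{\lambda(\eta\pm1)Pf\}.$$

Thus $Z=\pm(f-Pf)-\eta Pf$ satisfies $P\exp(\lambda Z)\le1$. By independence and Markov's inequality, the average of $Z$ over fold $k$ exceeds $x>0$ with probability at most $\exp(-\lambda\underline n x)$.

Set $x=\log(2K|\Phi_n^\alpha|/\delta)/(\lambda\underline n)$. Take a union bound over $\kappa$, $k$, and the sign, and then average over $k$. With probability at least $1-\delta$,

$$|\hat e(\kappa)-e(\kappa)|\le\eta\,e(\kappa)+x\quad\text{for all }\kappa,$$

where $\hat e(\kappa)$ is the cross-validated loss of $\kappa$ minus that of $\alpha_0$. Since $\hat\kappa$ minimizes $\hat e$, for every $\kappa$,

$$(1-\eta)e(\hat\kappa)-x\le\hat e(\hat\kappa)\le\hat e(\kappa)\le(1+\eta)e(\kappa)+x.$$

Passing to the refits costs $(1-\eta)\delta_n+(1+\eta)\delta_n=2\delta_n$. □

### A.2 Proof of Corollary 1

For the representer, apply Theorem 1 with $\eta=1/2$ and $\delta=1/n$.

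For the regression, put $T=n^{1/q}$ and $\tilde U=U\,1\{|U|\le T\}$. The functional $\tilde m(W,h)=\tilde U^\top h$ has representer $\tilde g=\mathbb E[\tilde U\mid V]$ and Riesz loss $|\tilde U-h|^2-|\tilde U|^2$. Replace by zero any fitted candidate whose sup norm exceeds $T$. Theorem 1 then applies to $\tilde m$ with $B=C_m=C_\infty=T$, so that $c=16T^2$.

With probability tending to one, no candidate is replaced and $\tilde U_i=U_i$ for all $i$, because $n\Pr(|U|>T)\le P[|U|^q1\{|U|>T\}]\to0$. On that event the Riesz selector for $\tilde m$ equals the squared-loss selector $\hat\varphi$. Also,

$$\|\tilde g-g_0\|^2\le T^{2-q}P|U|^q=O(n^{2/q-1}).$$

Let $e_g(\varphi)$ be the fold-averaged squared distance of candidate $\varphi$ from $g_0$. Take $\eta=1/2$ and $\delta=1/n$, and use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ to pass between $\tilde g$ and $g_0$. With probability tending to one,

$$e_g(\hat\varphi)\le12\min_\varphi e_g(\varphi)+O(n^{2/q-1}\log n).$$

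The last term is $o(n^{-1/2})$ because $q>4$. Passing to the refits adds $o_p(n^{-1/2})$. □

### A.3 Proof of Theorem 2

By linearity of $m$,

$$\Delta:=\psi_{g,\alpha}-\psi_0=m(\cdot,h)-\alpha^\top h+a^\top\varepsilon.$$

By (3) and (1),

$$P\psi_{g,\alpha}=P\Delta=\langle\alpha_0,h\rangle-\langle\alpha,h\rangle=-\langle a,h\rangle.$$

Since $|a|\le2B$, Cauchy–Schwarz gives $\|a^\top\varepsilon\|^2\le2B\,P[|a||\varepsilon|^2]\le2B\|a\|(P|\varepsilon|^4)^{1/2}$. Together with (2) and $|\alpha|\le B$, this yields

$$\|\Delta\|\le C\big(\|h\|+\|a\|^{1/2}\big).$$

Finally, (4) gives $\mathbb E|Q\Delta|\le|P\Delta|+\tau\|\Delta\|$, and (5) follows. □

### A.4 Proof of Theorem 3

**Step 1: $Q$ is a held-out fold.** Let $\mathbb P_\ell$ be the empirical measure of $I_\ell$, and condition on the data $\mathcal F_\ell$ outside $I_\ell$. Then $h_\ell=\hat g_\ell-g_0$ and $a_\ell=\hat\alpha_\ell-\alpha_0$ are fixed. By the variance formula for a sample mean, $\mathbb P_\ell$ satisfies (4) with $\tau=n_\ell^{-1/2}$.

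The remainder in (7) equals $\sum_{\ell}D_\ell$, where $D_\ell=(n_\ell/\sqrt n)\,\mathbb P_\ell(\psi_{\hat g_\ell,\hat\alpha_\ell}-\psi_0)$. By (5), $n_\ell\le n$, and (6),

$$\mathbb E\big[|D_\ell|\,\big|\,\mathcal F_\ell\big]\le\rho_\ell:=\sqrt n\,\|a_\ell\|\|h_\ell\|+C\big(\|h_\ell\|+\|a_\ell\|^{1/2}\big)=o_p(1).$$

Hence $\Pr(|D_\ell|>x)\le\mathbb E\min(1,\rho_\ell/x)\to0$ for every $x>0$. Since $L$ is fixed and $\psi_0$ has mean zero and finite variance, the central limit theorem gives (7).

**Step 2: $Q$ is a tilted law.** Let $dP_t=(1+ts)\,dP$, where $Ps=0$, $|t|\le1/2$, and, after rescaling, $|s|\le1$. Then $P_t$ satisfies (4) with $\tau=|t|$. Its density lies in $[1/2,3/2]$, so $h=g_{P_t}-g_0$ belongs to $\mathcal H$. Applying (1) under $P_t$ and then under $P$,

$$\tfrac12\|h\|^2\le P_t|h|^2=P_t[h^\top\varepsilon]=t\,P[s\,h^\top\varepsilon]\le|t|\,\|h\|\,\|\varepsilon\|.$$

By (1) again, $P_t\psi_{g_{P_t},\alpha_0}=\theta(P_t)-\theta_0$. Also $P_t\psi_0=t\,P[s\psi_0]$. So (5) with $a=0$ reads

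$$\big|\theta(P_t)-\theta_0-t\,P[s\psi_0]\big|\le C|t|\,\|h\|\le2C\|\varepsilon\|\,t^2.$$

Thus $\dot\theta_s=P[s\psi_0]$. Bounded mean-zero functions are dense among the mean-zero elements of $L^2(P)$, by truncating and recentering. Therefore $\psi_0$ is the unique efficient influence function, and the efficiency bound is $\sup_s(P[s\psi_0])^2/\|s\|^2=P\psi_0^2$. □

## B General regular submodels

Theorem 3 does not rely on this appendix. We record that the same derivative is obtained along general smooth paths, using the classical argument for differentiating a mean (Ibragimov and Has'minskii, 1981).

**Lemma 1.** *Let Assumption 1 hold, with a version of $\alpha_0$ that is bounded everywhere. Let $dP_t=r_t^2\,d\mu$, with $r_t\ge0$, $P_0=P$, $P_t|U|^2<\infty$, and $(r_t-r_0)/t\to sr_0/2$ in $L^2(\mu)$. Put $f_t=\psi_{g_{P_t},\alpha_0}$. If $g_{P_t}\to g_0$ in $\mathcal H$ and $P_tf_t^2=O(1)$, then $\frac{d}{dt}\theta(P_t)|_{t=0}=P[s\psi_0]$.*

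*Proof.* By (1), $P_tf_t=\theta(P_t)-\theta_0$. By Appendix A.3 with $a=0$, we have $Pf_t=0$ and $\|f_t-\psi_0\|\to0$. The functions $f_tr_t$ and $f_tr_0$ are bounded in $L^2(\mu)$, so

$$\frac{\theta(P_t)-\theta_0}{t}=\int\frac{r_t-r_0}{t}\,f_t\,(r_t+r_0)\,d\mu=P[sf_t]+\frac12\int s\,r_0f_t\,(r_t-r_0)\,d\mu+o(1).$$

Splitting at $|s|=T$ bounds the last integral in absolute value by

$$T\|f_t\|\,\|r_t-r_0\|_{L^2(\mu)}+O(1)\,\|s\,1\{|s|>T\}\|.$$

Let $t\to0$ and then $T\to\infty$. □

Some restriction on the path is necessary, and one is implicit in the differentiation steps of Çetin (2026). For example, let $\theta(Q)=QU$ with $U$ scalar and unbounded above. The path $P_t=(1-|t|^3)P+|t|^3P(\,\cdot\mid U>t^{-4})$ has score zero, yet $\theta(P_t)\to\infty$.
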